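\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\inc}{\textup{\textbf{in}}}
\newcommand{\exc}{\textup{\textbf{out}}}
\newcommand{\und}{\textup{\textbf{und}}}
\newcommand{\Att}{\mathit{Att}}
\newcommand{\lda}{\lambda_{da}}
\newcommand{\lcp}{\lambda_{CP}}
\newcommand{\below}{\sqsubseteq}

\begin{document}
\title{A Short Proof of the Equilibrium Theorem for\\
Finite Numerical Argumentation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a finite argumentation network with arbitrary initial values in $[0,1]$.
A theorem of Gabbay and Rodrigues says that their iteration schema, with
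attacks combined by $\max$, converges to the complete labelling that Caminada
and Pigozzi obtain by contraction followed by expansion. We give a short,
self-contained proof of the full theorem. When the values are rescaled to
$[-1,1]$, the schema becomes $u\mapsto(a+|a|u)/2$, where $a$ is minus the
largest value of an attacker. A single inequality then deals with all the
undecided arguments at once, with no analysis of cycles, paths or strongly
connected components.
\end{abstract}

\section{Orientation and Background}

\subsection{Orientation}

An initial opinion about the arguments of a finite network may be at odds with
the attacks between them. Here are two ways of repairing it.
\begin{enumerate}
\item Following Caminada and Pigozzi \cite{CP}, withdraw unjustified verdicts
one at a time ({\em contraction}), and then add the verdicts forced by those
that remain ({\em expansion}).
\item Following Gabbay and Rodrigues \cite{GR14,GR}, express the opinion by
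numbers in $[0,1]$, update them all repeatedly by a fixed formula, and pass to
the limit.
\end{enumerate}
The main theorem of \cite{GR} (Theorem~2.9 there\footnote{All references to
\cite{GR} use the numbering of the arXiv version.}) says that the two repairs
have the same outcome. The hard part of its proof is to show that the arguments
left undecided by the first method tend to $\frac12$ under the second. In
\cite{GR} this is done by extracting subsequences, solving equations around
cycles of strongest attackers, and propagating the result along paths and
through the strongly connected components.

This paper replaces that analysis by one estimate. Let $m_i$ be twice the
largest distance from $\frac12$, at iteration $i$, among the arguments left
undecided. We show that from some iteration onwards
\[
m_i<1 \qquad\text{and}\qquad m_{i+1}\le \frac{1+m_i}{2}\,m_i ,
\]
so that $m_i\to0$. The other arguments are handled by short inductions along
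the contraction and the expansion. We take the definitions from \cite{CP,GR},
but use none of their results.

Section~\ref{sec:schema} contains the whole proof.
Section~\ref{sec:examples} illustrates it and reads off a rate of convergence,
and Section~\ref{sec:comparisons} explains what it owes to earlier work.

\subsection{Background}

An {\em argumentation network} \cite{Dung} is a pair $\langle S,R\rangle$ with
$R\subseteq S\times S$. Throughout, $S$ is finite and non-empty. Its elements
are called arguments or nodes, and $\Att(X)=\{Y\mid (Y,X)\in R\}$ is the set of
{\em attackers} of $X$. Cycles and self-attacks are allowed. A {\em labelling}
is a map $\lambda:S\to\{\inc,\exc,\und\}$.

\begin{definition}[Legal labels \cite{CP}]\label{def:legal}
Under a labelling $\lambda$, the {\em legal label} of $X$ is \inc\ if all
attackers of $X$ are labelled \exc; it is \exc\ if some attacker is labelled
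\inc; and it is \und\ otherwise. The node $X$ is {\em legally labelled} if
$\lambda(X)$ is its legal label, and {\em illegally labelled} if not. The
labelling is {\em admissible} if all its \inc\ and \exc\ nodes are legally
labelled, and {\em complete} if all nodes are.
\end{definition}

An assignment $V:S\to[0,1]$ determines the labelling $\lambda_V$ that gives $X$
the label \inc\ if $V(X)=1$, \exc\ if $V(X)=0$, and \und\ if $0<V(X)<1$. Every
labelling arises in this way.

\section{The Gabbay-Rodrigues Iteration Schema in Centred Form}
\label{sec:schema}

\begin{definition}[Iteration schema \cite{GR}]\label{def:schema}
Given $V_0:S\to[0,1]$, put
\[
V_{i+1}(X)=(1-V_i(X))\min\{\tfrac12,b_i(X)\}+V_i(X)\max\{\tfrac12,b_i(X)\},
\]
where $b_i(X)=1-\max_{Y\in\Att(X)}V_i(Y)$, and $b_i(X)=1$ if $X$ has no
attackers. The {\em equilibrium value} of $X$ is
$V_e(X)=\lim_{i\to\infty}V_i(X)$, provided that the limit exists.
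\end{definition}

We move the value $\frac12$ to the origin by setting $x_i=2V_i-1$. For
$x\in[-1,1]^S$, define $Ax\in[-1,1]^S$ by
\[
Ax(X)=-\max_{Y\in\Att(X)}x(Y),
\qquad Ax(X)=1 \text{ if } \Att(X)=\varnothing .
\]
From now on we identify \inc, \und, \exc\ with $1$, $0$, $-1$ respectively, so
that labellings belong to $[-1,1]^S$. By Definition~\ref{def:legal}, the legal
label of $X$ under $\lambda$ is exactly $A\lambda(X)$.

\begin{proposition}\label{prop:centred}
Let $F(u,a)=(a+|a|u)/2$. For all $i\ge0$ and $X\in S$ we have
$x_i(X)\in[-1,1]$ and
\[
x_{i+1}(X)=F\bigl(x_i(X),Ax_i(X)\bigr).
\]
\end{proposition}

\begin{proof}
Suppose that $x_i\in[-1,1]^S$, as is the case for $i=0$. With $u=x_i(X)$ and
$a=Ax_i(X)=2b_i(X)-1$, the schema reads
\[
x_{i+1}(X)=\frac{1-u}{2}\min\{0,a\}+\frac{1+u}{2}\max\{0,a\}=\frac{a+|a|u}{2}.
\]
This is the mean of two numbers in $[-1,1]$, so it lies in $[-1,1]$.
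\end{proof}

We need three properties of $F$, one for each stage of the main proof.

\begin{lemma}\label{lem:F}
Let $u,a\in[-1,1]$ and $s\in\{-1,1\}$. Then
\begin{itemize}
\item[\upshape(F1)] $F(u,a)=s$ if and only if $u=a=s$;
\item[\upshape(F2)] $|F(u,a)-s|\le\frac12|u-s|+|a-s|$;
\item[\upshape(F3)] $|F(u,a)|\le\frac12(1+|u|)\,|a|$.
\end{itemize}
\end{lemma}

\begin{proof}
The mean of $a$ and $|a|u$ is the endpoint $s$ of $[-1,1]$ exactly when both
numbers equal $s$, which gives (F1). For (F2), write
\[
2(F(u,a)-s)=(u-s)+(a-s)-(1-|a|)u
\]
and use $0\le1-|a|\le|a-s|$. (F3) is the triangle inequality.
\end{proof}

Call the centred values $\pm1$ {\em crisp}. For $x,y\in[-1,1]^S$, write
$x\below y$ if $y(X)=x(X)$ whenever $x(X)$ is crisp. This relation is reflexive
and transitive, and on labellings it is the order used in \cite{CP}. A
labelling is admissible exactly when $\lambda\below A\lambda$, and complete
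exactly when $\lambda=A\lambda$.

We have $Ax(X)=1$ exactly when all attackers of $X$ have value $-1$, and
$Ax(X)=-1$ exactly when some attacker has value $1$. Hence
\begin{equation}\label{eq:mono}
x\below y \quad\Longrightarrow\quad Ax\below Ay .
\end{equation}

\begin{definition}[Contraction and expansion \cite{CP}]
A {\em contraction step} changes the label of one node that is illegally
labelled \inc\ or \exc\ to \und. An {\em expansion step} gives one node that is
illegally labelled \und\ its legal label. A {\em contraction sequence} starts
from any labelling and applies contraction steps until none is possible. An
{\em expansion sequence} starts from an admissible labelling and applies
expansion steps until none is possible.
\end{definition}

Either kind of sequence changes each node at most once, and so has at most
$|S|$ steps. A contraction sequence ends in an admissible labelling, by
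definition. We can now prove the theorem of Gabbay and Rodrigues.

\begin{theorem}[{\cite[Theorem~2.9]{GR}}]\label{th:main}
Let $\langle S,R\rangle$ be a finite argumentation network, let
$V_0:S\to[0,1]$ be arbitrary, and let $V_1,V_2,\ldots$ be given by
Definition~\ref{def:schema}. Let $\lda$ be the last term of any contraction
sequence from $\lambda_0=\lambda_{V_0}$, and $\lcp$ the last term of any
expansion sequence from $\lda$. Then $V_e(X)$ exists for every $X\in S$, and
\[
V_e(X)=\begin{cases}
1 & \text{if } \lcp(X)=\inc,\\
0 & \text{if } \lcp(X)=\exc,\\
\frac12 & \text{if } \lcp(X)=\und.
\end{cases}
\]
\end{theorem}

\begin{proof}
In centred form, the claim is that $x_i\to\lcp$. Write the contraction sequence
as $\lambda_0,\ldots,\lambda_p=\lda$. The definitions give
$x_0\below\lambda_0\below x_0$, $\lda\below\lambda_0$ and $\lda\below\lcp$.

\medskip
\noindent{\bf Stage one: contraction.} We show that
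\begin{equation}\label{eq:one}
\lda\below x_i \ \text{ for all } i\ge0,
\qquad\qquad x_i\below\lda \ \text{ for all } i\ge p.
\end{equation}
If $y\below Ay$ and $y\below x_i$, then $y\below Ax_i$ by \eqref{eq:mono}, and
so $y\below x_{i+1}$ by (F1). By induction,
\begin{equation}\label{eq:persist}
y\below Ay \ \text{ and } \ y\below x_j
\quad\Longrightarrow\quad y\below x_i \ \text{ for all } i\ge j .
\end{equation}
Taking $y=\lda$ and $j=0$ gives the first half of \eqref{eq:one}.

For the second half, (F1) gives $x_{i+1}\below x_i$ and $x_{i+1}\below Ax_i$
for every $i$. Suppose that $i<p$ and $x_i\below\lambda_i$. Then
$x_{i+1}\below\lambda_i$ and, by \eqref{eq:mono}, $x_{i+1}\below A\lambda_i$.
So every node that is crisp in $x_{i+1}$ is legally labelled by $\lambda_i$,
and the next contraction step leaves it alone. Thus
$x_{i+1}\below\lambda_{i+1}$. By induction $x_p\below\lda$, and therefore
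$x_i\below x_p\below\lda$ for $i\ge p$.

\medskip
\noindent{\bf Stage two: expansion.} We show that each labelling $\mu$ of the
expansion sequence, and in particular $\lcp$, satisfies
\begin{equation}\label{eq:two}
x_i(X)\to\mu(X) \quad\text{whenever $\mu(X)$ is crisp.}
\end{equation}
For $\mu=\lda$ this follows from \eqref{eq:one}. Suppose that it holds for
$\mu$, and that the next step gives $X$ the label $s=A\mu(X)\in\{-1,1\}$. If
$s=1$, the values of all the finitely many attackers of $X$ tend to $-1$. If
$s=-1$, the value of some attacker tends to $1$. In both cases
$\delta_i=|Ax_i(X)-s|$ tends to $0$. By (F2), the errors
$e_i=|x_i(X)-s|\in[0,2]$ satisfy
\begin{equation}\label{eq:error}
e_{i+1}\le\tfrac12e_i+\delta_i .
\end{equation}
Hence $\limsup e_i\le\frac12\limsup e_i$, so $e_i\to0$, and \eqref{eq:two}
holds for the next labelling.

\medskip
\noindent{\bf Stage three: the undecided nodes.} It remains to treat
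$D=\{X\mid\lcp(X)=0\}$, which we may assume is non-empty. Put
\[
m_i=\max_{X\in D}|x_i(X)| .
\]
By stage two there is $N\ge p$ such that $x_i(Y)\le0$ whenever $i\ge N$ and
$\lcp(Y)=-1$. By stage one, $x_N\below\lda\below\lcp$. So no node of $D$ is
crisp in $x_N$, that is, $m_N<1$.

Let $X\in D$ and $i\ge N$. No expansion step applies to $\lcp$, so $X$ is
legally labelled \und. This means that $X$ has an attacker in $D$, and that its
attackers outside $D$ are all labelled \exc. Consequently, in $x_i$, some
attacker of $X$ has value at least $-m_i$ and every attacker has value at most
$m_i$. Thus $|Ax_i(X)|\le m_i$, and (F3) yields
\begin{equation}\label{eq:key}
m_{i+1}\le\frac{1+m_i}{2}\,m_i \qquad (i\ge N).
\end{equation}
In particular $m_i$ is non-increasing from $N$ onwards, so the factor in
\eqref{eq:key} is at most $(1+m_N)/2<1$. Therefore $m_i\to0$.
\end{proof}

The statement in \cite{GR} also names the iteration $k$ at which the sequence
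becomes {\em stable}, that is, the least $k$ with $x_k\below x_{k+1}$. Its
conclusion does not involve $k$. For completeness, we recover the description
of $k$ given in \cite{GR}, together with the descriptions of $\lda$ and $\lcp$
given in \cite{CP}.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}:
\begin{enumerate}
\item the sequence becomes stable at some $k\le|S|$, and $\lambda_{V_k}=\lda$;
\item $\lda$ is the largest admissible labelling below $\lambda_0$;
\item $\lambda_{V_e}=\lcp$ is the smallest complete labelling above $\lda$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. By \eqref{eq:one}, $x_p\below\lda\below x_{p+1}$, so $k\le p\le|S|$. Since
$x_k\below x_{k+1}\below Ax_k$, \eqref{eq:persist} and \eqref{eq:one} give
$x_k\below x_p\below\lda\below x_k$.

2. If $\nu\below\lambda_0$ is admissible, then $\nu\below x_p\below\lda$ by
\eqref{eq:persist} and \eqref{eq:one}.

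3. If an expansion step takes an admissible $\mu$ to $\mu'$, then
$\mu\below\mu'\below A\mu\below A\mu'$. So $\mu'$ is admissible, and any
complete $\nu$ with $\mu\below\nu$ satisfies
$\mu'\below A\mu\below A\nu=\nu$. Hence $\lcp$ is admissible and lies below
every complete labelling above $\lda$. It admits no expansion step, so it is
complete.
\end{proof}

\section{Discussion and Worked Examples}\label{sec:examples}

\begin{example}
Consider the network $X\to Y\to W\leftrightarrow Z$ with $V_0=(0,1,1,0)$, as in
case~2 of \cite[Section~3]{GR}. Contraction makes all four nodes \und.
Expansion then makes $X$ \inc\ and $Y$ \exc, leaving $D=\{W,Z\}$. The centred
values are as follows.
\[
\begin{array}{c|cccc|c}
i & x_i(X) & x_i(Y) & x_i(W) & x_i(Z) & m_i\\ \hline
0 & -1  & 1      & 1    & -1  & 1\\
1 & 0   & 1      & 0    & -1  & 1\\
2 & 1/2 & 0      & -1/2 & 0   & 1/2\\
3 & 3/4 & -1/4   & 0    & 1/4 & 1/4\\
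4 & 7/8 & -15/32 & -1/8 & 0   & 1/8\\ \hline
\text{limit} & 1 & -1 & 0 & 0 & 0
\end{array}
\]
Neither $|x_i(W)|$ nor $|x_i(Z)|$ decreases steadily, even after the crisp
values have gone. Their maximum does, which is why stage three treats the
undecided nodes together.
\end{example}

\begin{example}\label{ex:cycle}
On the cycle $X\leftrightarrow Y$, start from $x_0=(t_0,-t_0)$ with
$0\le t_0\le1$. Then $x_i=(t_i,-t_i)$, where $t_{i+1}=t_i(1+t_i)/2$. If
$t_0<1$, both nodes are undecided, \eqref{eq:key} holds with equality, and
$x_i\to(0,0)$. If $t_0=1$, the sequence stays at $(1,-1)$. So \eqref{eq:key}
is sharp, and the strict inequality $m_N<1$ supplied by stage one is essential.
\end{example}

The estimates in the proof also bound the speed of convergence.

\begin{proposition}\label{prop:rate}
Under the assumptions of Theorem~\ref{th:main}, let $q\le|S|$ be the number of
expansion steps. Then $|V_i(X)-V_e(X)|=O(i^q2^{-i})$ as $i\to\infty$, for every
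$X\in S$. The implied constant may depend on the network and on $V_0$.
\end{proposition}

\begin{proof}
The nodes that are crisp in $\lda$ have error $0$. In stage two, $\delta_i$ is
at most the largest error of a node that is crisp in $\mu$ (and is $0$ if there
is no such node). By \eqref{eq:error},
$2^{i+1}e_{i+1}\le2^ie_i+2^{i+1}\delta_i$, so $\delta_i=O(i^j2^{-i})$ implies
$e_i=O(i^{j+1}2^{-i})$. Induction on the expansion steps gives the bound
outside $D$. On $D$, stage three shows that $\sum_i m_i<\infty$. By
\eqref{eq:key}, $2^im_i\le2^Nm_N\prod_{j\ge N}(1+m_j)<\infty$ for all $i\ge N$.
\end{proof}

The constant cannot in general be chosen independently of $V_0$. In
Example~\ref{ex:cycle} each iterate is continuous in $t_0$ but the limit is
not, so the convergence is not uniform.

\section{Comparisons with other work}\label{sec:comparisons}

The closest work is the original proof in \cite{GR}. The schema and the theorem
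are due to Gabbay and Rodrigues, as is the idea that the iteration performs the
contraction in finite time and the expansion in the limit. The stages above
relate to their argument as follows.
\begin{itemize}
\item Stage one does the work of their Theorems~2.1--2.4. They construct a
largest admissible assignment, identify it with the stable point, and invoke a
theorem of \cite{CP} to reach the contraction sequence. Here (F1) compares the
iteration with the contraction sequence directly.
\item Stage two borrows their induction along the expansion sequence, and
applies it to the whole network at once. Inequality \eqref{eq:error} replaces
their Theorems~2.5 and~2.7. It also establishes the existence of the limit,
which the latter presupposes.
\item Stage three is the main simplification. Inequality \eqref{eq:key}
replaces the calculation around even and odd cycles (their Theorem~2.6), the
selection of subsequences, the attack trees, $V_{\max}$-paths and bars, and the
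inductions on distance to a loop and on depth in the network. It also avoids
treating a subsequential limit as a fixed point of the schema, a step that
continuity alone does not justify.
\end{itemize}

The schema is taken further in \cite{GR16}. The description of the solver GRIS
\cite{GRIS} refers to \cite{GR} for convergence, and its successor EqArgSolver
\cite{EqArg} uses a discrete version of the schema. We know of no proof of
Theorem~\ref{th:main} other than the one in \cite{GR}.\footnote{Our comparison
is with the arXiv version of \cite{GR}. We have not examined the full texts of
\cite{GR14,GR16}.}

The general tools are familiar. On labellings, $A$ is a three-valued
consequence operator of the kind studied by Fitting \cite{Fitting}, and
\eqref{eq:mono} is its usual monotonicity in the information order. The scale
$[-1,1]$ and estimates in the maximum norm both occur in work on gradual
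semantics. For instance, Mossakowski and Neuhaus \cite{MN} prove convergence
for $\max$-based aggregation when the influence of the neighbours has a
sufficiently small derivative. The present schema is not a global strict
contraction in any metric, since Example~\ref{ex:cycle} has several fixed
points. Accordingly, our estimate is made only on $D$, and only after the first
two stages have taken effect.

\section{Conclusions and Future Research}

For finite networks, the equilibrium theorem comes down to three elementary
properties of $(a+|a|u)/2$. Property (F1) gives the contraction, (F2) gives the
expansion, and (F3) sends every remaining node to the undecided value.

Gabbay and Rodrigues also propose variants of the schema in which attacks are
combined in other ways, for example by a product. These lie outside their main
theorem and outside this paper. The bound $|Ax_i(X)|\le m_i$ in stage three
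relies on $\max$: under the product, two attackers of value $\frac12$ combine
to $\frac14$. It would be interesting to find a quantity that plays the part of
$m_i$ for such variants.

\end{document}
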